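# PACE: Bandit with Zero Marginal Regret and Instance-Optimal Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal loss of a bandit algorithm is its regret in excess of UCB plus $\lambda$ times its excess number of switches. Existing bounds on it compare two regret *guarantees*, and they diverge when arms have similar rewards. We ask whether an algorithm that rarely switches can match the regret UCB *actually* incurs, on all instances at once, and how many switches this takes. Our algorithm, PACE, answers both questions. At every sufficiently large horizon $n$, its expected regret is strictly below that of UCB on every Bernoulli instance whose means are not all equal. It makes $(1+o(1))\sum_{i\ne i_*}\ln\min\{n,\Delta_i^{-2}\}/\ln\ln n+O(1)$ switches. Every algorithm with uniformly logarithmic regret needs this many, leading constant included, on each Bernoulli instance with means bounded away from 0 and 1. The minimax marginal loss with $K$ arms is therefore $(1+o(1))\lambda(K-1)\ln n/\ln\ln n$. For combinatorial semi-bandits we determine, just as sharply, the number of switches needed to meet the CUCB guarantee. There $K$ is replaced by the largest covering number of a face of the action polytope, which for a matroid is the size of its largest cocircuit.

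## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner pulls one of $K$ arms per round and tries to earn nearly as much as the best arm. In a combinatorial bandit (CMAB), it plays a feasible set of base arms, called a super arm, and sees the reward of each member. Logarithmic regret is unavoidable [16], and it is attained by UCB [3] and CUCB [5].

These algorithms change action often, which is costly in many applications. The MSMR paper [2] measures the price of switching less by the *marginal loss*: regret minus the regret of UCB, plus $\lambda$ per excess switch. It reports a marginal loss of $O(\lambda\sqrt{\log n})$ and identifies arms with similar rewards as a main difficulty.

That work leaves two questions.

**(1) Must the marginal regret be positive?** The analysis in [2, App. G] subtracts an upper bound for UCB from an upper bound for MSMR, which does not control the true difference. The true difference is delicate. When gaps are far below $n^{-1/2}$, logarithmic bounds say nothing, and a slight bias in how pulls are divided decides the comparison.

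**(2) What do similar arms really cost?** The switching bound of [2] grows like $\sum_i\sqrt{\ln n}/\Delta_i$, so it is vacuous near a tie.

We answer both with PACE (Predict, Audit, Cover, Exploit). Table 1 compares it with earlier work.

**Table 1:** Regret and switching cost. $H_n$ and $\kappa$ are defined in Section 3.

| Setting | Algorithm | Regret | Switching cost |
|---|---|---|---|
| MAB | MSMR-UCB [2] | UCB's bound $+\,O(\sqrt{\ln n})$ | $O(\sum_i\sqrt{\ln n}/\Delta_i)$ |
| MAB | Batched elimination [9] | $O(\sum_i\ln n/\Delta_i)$ | $O(K\ln n)$ |
| MAB | Batched DETC [13] | asymptotically optimal | $O(1)$ for a fixed positive gap |
| MAB | **PACE** | **at most UCB's actual regret** (Bernoulli) | $(1+o(1))H_n/\ln\ln n+O(1)$ |
| CMAB | AROQ [15] | $\tilde O(\sqrt{mKn})$ | $O(K\ln\ln n)$ |
| CMAB | **PACE** | below CUCB's bound | as above, with $H_n\le(\kappa-1)\ln n+O(1)$ |
| Both | **Lower bound** | $O(\ln n/\Delta_{\min})$ | at least $(1-o(1))H_n/\ln\ln n-O(1)$ |

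Our contributions are the following.

- **Zero marginal regret.** PACE dominates UCB on all Bernoulli instances simultaneously, with no additive or multiplicative slack. This holds for every exploration constant above $1/2$, so each such UCB rule is inadmissible at all large horizons.
- **The exact switching cost.** We prove upper and lower bounds that match instance by instance, including the leading constant. They determine the minimax marginal loss. In particular, no algorithm attains $O(\lambda\sqrt{\log n})$ with an instance-free constant.
- **The combinatorial parameter.** For every family of equal-size super arms, the worst-case switching cost is governed by a face covering number $\kappa$, which can stay bounded as $K$ grows.

## 2 Related Works

**Phased Bandits:** Batched elimination attains logarithmic regret with $O(\log n)$ batches, and $\Omega(\log n/\log\log n)$ batches are necessary [18, 10, 9]. PACE is an elimination method of this kind. Jin et al. [13] obtain asymptotically optimal regret with $O(1)$ expected batches on a fixed instance. We borrow two ideas from them: choosing sample sizes from estimated gaps, and oversampling the leader before a test. The predictive selection and near-optimal exploitation modules of [2] have similar purposes.

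**Switching Cost:** Agrawal et al. [1] attain the Lai–Robbins constant with $o(\log n)$ switches on each fixed instance. For regret $\tilde O(\sqrt{Kn})$, $O(K\log\log n)$ switches suffice [4]. Simchi-Levi and Xu [19] study hard switching budgets, including gap-dependent regret, and show that the budget is spent in units of $K-1$. Their count of the switches needed to revisit all arms is the closest precedent for our lower bound. Ours concerns expected switches on each instance and applies to any super-arm family. In CMAB, Kim et al. [15] obtain few action changes with gap-free regret, and Dong and Tan [7] study adversarial losses with a fee per base arm.

**Pull Counts of UCB:** UCB divides its pulls almost deterministically, and almost evenly among similar arms [14, 11]. Lemma C.1 is a version of this known fact. Chen and Lu [6] show that concentrated pull counts force large worst-case regret. Lemma C.2 uses the same principle locally. We know of no earlier low-switching algorithm that is proved to match UCB's actual regret on every instance.

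## 3 Problem Setup

**Regret.** Let $\mathcal S$ be a family of at least two $m$-element subsets of $\{1,\dots,K\}$. The $s$-th play of base arm $i$ reveals $X_{i,s}\in[0,1]$. The entries of the *reward table* $(X_{i,s})_{i\le K,\,s\le n}$ are independent, and those in row $i$ are identically distributed with mean $\mu_i$. The horizon $n$ is known.

Put $r_\mu(S)=\sum_{i\in S}\mu_i$, $r_*=\max_S r_\mu(S)$ and $\Delta_S=r_*-r_\mu(S)$. If $S$ is played $N_S$ times, then
$$Reg(n)=\sum_S\Delta_S\,\mathbb E N_S .$$
Let $\Delta_{\min}$ be the least positive gap, and $\Delta^i_{\min}$ the least positive gap of a super arm containing $i$, with $\min\emptyset=\infty$. MAB is the case where $\mathcal S$ consists of all singletons, and $i_*$ then denotes one optimal arm.

**Switching Cost.** Let $C(n)=\mathbb E\sum_{t<n}\mathbb I(S_t\ne S_{t+1})$. For $\mathcal A\subseteq\mathcal S$, let $\operatorname{cov}(\mathcal A)$ be the least number of members of $\mathcal A$ whose union is $\bigcup\mathcal A$. With $\mathcal S_\mu(x)=\{S:\Delta_S\le x\}$, define
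$$H_n(\mu)=\int_1^n\Big(\operatorname{cov}\big(\mathcal S_\mu(t^{-1/2})\big)-1\Big)\frac{dt}{t}.$$
In MAB this equals $\sum_{i\ne i_*}\ln\min\{n,\Delta_i^{-2}\}$.

A *face* is a set $\arg\max_{S\in\mathcal S}r_\nu(S)$ with $\nu\in\mathbb R^K$. The *face covering number* is
$$\kappa=\max\{\operatorname{cov}(\mathcal F):\mathcal F\text{ is a face}\}.$$

**Marginal Loss.** As in [2, Eq. (4)],
$$R^A(\lambda,n)=\big(Reg^A(n)-Reg^{opt}(n)\big)+\lambda\big(C^A(n)-K\big).$$
We write $R^A_+$ for the variant in [2, App. I], which replaces both differences by their positive parts. In MAB, $Reg^{opt}$ is the actual regret of UCB on the instance. In CMAB we follow [2] and use the CUCB guarantee of [5]. For sum rewards, that guarantee is zero if all super arms tie, and otherwise satisfies
$$6m^2\ln n\sum_i\frac1{\Delta^i_{\min}}\ \le\ Reg^{opt}(n)\ \le\ O\Big(\frac{\ln n}{\Delta_{\min}}\Big).\tag{1}$$

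**Upper Confidence Bound.** Let $\hat\mu_{i,s}$ be the mean of the first $s$ entries of row $i$, and let $T_i(t)$ count the plays of $i$ in the first $t$ rounds. The rule $\mathrm{UCB}_a$ pulls each arm once. In each later round $t+1$ it maximizes $\hat\mu_{i,T_i(t)}+\sqrt{a\ln t/T_i(t)}$, breaking ties uniformly at random. By UCB we mean $a=2$, whose regret is at most $\sum_{\Delta_i>0}\big(8\ln n/\Delta_i+(1+\pi^2/3)\Delta_i\big)$ [3].

Throughout, $n\to\infty$ with $\mathcal S$, $a$ and $\lambda>0$ fixed. **All $o(\cdot)$ and $O(\cdot)$ terms are uniform over instances.**

## 4 Algorithms

Set
$$\ell=\ln n,\quad \eta=\frac1{\ln \ell},\quad z=(\ln\ell)^2,\quad M=\lceil z^2\rceil,\quad b=\frac{(1+\eta)^2m\ell}{2},\quad \bar s=\lceil n\ell^{-1/8}\rceil .$$
PACE uses a narrow radius $w_s=m\sqrt{z/s}$ for planning and a wide radius $c_s=\sqrt{b/s}$ for elimination. Let $\hat r_s(S)=\sum_{i\in S}\hat\mu_{i,s}$, and let $d_s(\mathcal A)=\max_{\mathcal A}\hat r_s-\min_{\mathcal A}\hat r_s$. Fix a minimum cover $\mathcal C(\mathcal A)\subseteq\mathcal A$ for each $\mathcal A$.

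**Algorithm 1** PACE

1. Set $\mathcal A\leftarrow\mathcal S$, $s^-\leftarrow0$, $s\leftarrow1$.
2. *Cover.* Play each member of $\mathcal C(\mathcal A)$ for $s-s^-$ consecutive rounds. Begin with the super arm currently in use, if it is a member.
3. *Audit.* If $d_s(\mathcal A)\ge c_s$, play a leader $\hat S\in\arg\max_{\mathcal A}\hat r_s$ for $Ms$ rounds, and remove from $\mathcal A$ every $S\neq\hat S$ with $\hat r_s(S)+c_s<\hat r_{Ms}(\hat S)-c_{Ms}$.
4. *Predict.* If $s<\bar s$, set $s^-\leftarrow s$ and
$$s\leftarrow\min\Big\{\bar s,\ \Big\lceil\max\Big\{(1+\eta)s,\ \frac{b}{(d_s(\mathcal A)+2w_s)^2}\Big\}\Big\rceil\Big\},$$
and return to step 2.
5. *Exploit.* Play a maximizer of $\hat r_{\bar s}$ over $\mathcal A$ until round $n$.

Ties are broken uniformly at random. One pass through steps 2–4 is a *phase*, $s$ is its *level*, and the members of $\mathcal A$ are *active*. After step 2, every base arm in $\bigcup\mathcal A$ has at least $s$ samples.

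**Prediction:** With high probability, every active gap is at most $d_s+2w_s$. Elimination with the wide radius will therefore need about $b/(d_s+2w_s)^2$ samples, and PACE collects them in one phase. While the active super arms look tied, the level grows by a factor $\ell^{1-o(1)}$ per phase.

**Exploitation:** Exploration ends after $o(n)$ rounds. The greedy choice in step 5 responds to tiny gaps more strongly than UCB does, although it uses fewer samples. This is what makes an exact comparison possible.

## 5 Theoretical Analysis

We treat regret, switching cost and marginal loss in turn. Proofs are in the appendices.

**Theorem 5.1** *In MAB, PACE satisfies $\mathbb EN_i\le(\frac12+o(1))\ln n/\Delta_i^2$ for every suboptimal arm. In CMAB,*
$$Reg^{PACE}(n)\le(1+o(1))\,m\ln n\sum_i 1/\Delta^i_{\min}.$$

The constant $1/2$ agrees with the Lai–Robbins bound as Bernoulli means approach $1/2$. The CMAB bound lies below the benchmark (1). Our main result compares PACE with UCB itself.

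**Theorem 5.2** *For every $K\ge2$ and $a>1/2$ there is $n_0$ such that, for all $n\ge n_0$ and all Bernoulli instances $\mu\in[0,1]^K$,*
$$Reg^{PACE}(n)\le Reg^{\mathrm{UCB}_a}(n).$$
*The inequality is strict unless all means are equal. The same conclusion holds for arbitrary rewards in $[0,1]$ if no gap lies in $(0,\ (\ln n)^{1/4}n^{-1/2}]$.*

The threshold $n_0$ does not depend on $\mu$. Gaps may be arbitrarily small, and means may equal 0 or 1.

**Theorem 5.3** *On every MAB or CMAB instance,*
$$C^{PACE}(n)\le(1+o(1))\frac{H_n(\mu)}{\ln\ln n}+O(1).$$

For example, PACE makes $O(1)$ switches whenever the optimum is unique and $1/\Delta_{\min}$ is at most a fixed power of $\ln n$.

**Theorem 5.4** *Fix $B>0$ and $q\in(0,1/2)$. Suppose that $Reg^A(n)\le B\ln n/\Delta_{\min}$ on every Bernoulli instance. Then on every Bernoulli instance $\mu\in[q,1-q]^K$,*
$$C^A(n)\ge(1-o(1))\frac{H_n(\mu)}{\ln\ln n}-O(1).$$
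*The error terms depend only on $\mathcal S$, $B$, $q$ and $n$.*

To leading order, dominating UCB exactly thus takes no more switches than matching its guarantee within a constant factor.

**Lemma 5.5** *$\sup_\mu H_n(\mu)=(\kappa-1)\ln n+O(1)$. A fixed $\mu\in[1/4,3/4]^K$ attains this value up to $O(1)$.*

**Theorem 5.6** *Let the suprema below range over Bernoulli instances. In MAB, with the actual regret of UCB as benchmark,*
$$\inf_A\sup_\mu R^A(\lambda,n)\ \sim\ \inf_A\sup_\mu R^A_+(\lambda,n)\ \sim\ \lambda(K-1)\frac{\ln n}{\ln\ln n}.$$
*In CMAB, with the CUCB guarantee as benchmark,*
$$\inf_A\sup_\mu R^A_+\sim\lambda(\kappa-1)\frac{\ln n}{\ln\ln n},\qquad \inf_A\sup_\mu R^A\sim\lambda(\operatorname{cov}(\mathcal S)-1)\frac{\ln n}{\ln\ln n}.$$
*PACE attains all of these values without knowing $\lambda$.*

The two CMAB constants differ because $R^A$ lets saved regret pay for switches whenever some gap is positive.

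## 6 Examples

Our results are asymptotic, and we report no simulations. We instead evaluate $\kappa$ for standard action sets.

**Proposition 6.1** *If $\mathcal S$ is the set of bases of a matroid, then $\kappa$ is the size of its largest cocircuit.*

| Action set | Base arms | $\kappa$ |
|---|---|---|
| Any $m$ of $K$ items | $K$ | $K-m+1$ |
| One item from each of $m$ groups of size $k$ | $mk$ | $k$ |
| Spanning trees of the complete graph on $v$ vertices | $\binom v2$ | $\lfloor v^2/4\rfloor$ |

Choosing $m$ of $2m$ items and running $m$ parallel A/B tests involve equally many base arms, and two super arms cover them in both cases. Yet to leading order, logarithmic regret takes $m$ times as many switches in the worst case of the first problem as in that of the second.

## 7 Conclusion

Zero marginal regret against UCB is attainable on all Bernoulli instances at once. Its price is $H_n(\mu)/\ln\ln n$ switches to leading order, and the same formula gives the price of logarithmic regret in CMAB.

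The results have limits. Our proofs give an extremely large $n_0$, and the $O(1)$ terms depend on $|\mathcal S|$. The CMAB results assume sum rewards and independent base arms, and they ignore computation. We do not know whether exact domination with this many switches extends to non-Bernoulli near-ties, to KL-UCB, or to the actual regret of CUCB.

## A Preliminary Knowledge and Notations

We assume throughout that $n$ exceeds a threshold independent of the instance. Put $L=b/(25m^2z)=\ell^{1-o(1)}$. Then
$$c_s=5\sqrt L\,w_s,\qquad w_s=o(\eta)\,c_s,\qquad c_{Ms}\le\eta^2c_s .$$

Each level is at most $\ell$ times the previous one. Each level except the last is at least $1+\eta$ times the previous one. Hence there are $O(\ell/\eta)$ phases, and the levels not exceeding $x$ sum to at most $(2+1/\eta)x$. The number of rounds before step 5 is therefore always at most
$$K\bar s+M(2+1/\eta)\bar s\le n\ell^{-1/9}.\tag{2}$$

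**Fact A.1** (Maximal Hoeffding inequality [12].) *For independent $Z_u\in[0,1]$,*
$$P\Big(\max_{s\le h}\Big|\sum_{u\le s}(Z_u-\mathbb EZ_u)\Big|\ge x\Big)\le2e^{-2x^2/h}.$$

We use three events, each requiring its inequality for all $s\le n$ and all $i$ or $S$:
$$\mathcal G:\ |\hat\mu_{i,s}-\mu_i|\le\sqrt{z/s},\qquad \mathcal G^+:\ |\hat\mu_{i,s}-\mu_i|\le2\sqrt{z/s},\qquad \mathcal E:\ |\hat r_s(S)-r_\mu(S)|\le c_s .$$
On $\mathcal G$, each $\hat r_s(S)$ is within $w_s$ of its mean. Changing one entry of a table in $\mathcal G$ leaves it in $\mathcal G^+$.

**Lemma A.2** *$P(\mathcal G^c)\le\ell^{-10}$ and $P(\mathcal E^c)\le1/n$.*

*Proof.* Apply Fact A.1 to each block $2^j\le s<2^{j+1}$. This gives $P(\mathcal G^c)=O(\ell e^{-z})$.

For $\mathcal E$, use the $O(\ell/\eta)$ blocks $(1+\eta)^j\le s<(1+\eta)^{j+1}$. Since $s\hat r_s(S)$ is a sum of $ms$ independent entries, each block and super arm contributes at most $2e^{-2b/(m(1+\eta))}=2e^{-\eta\ell}/n$. ∎

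**Lemma A.3** *Consider a phase of level $s$.*

1. *On $\mathcal G^+$, a super arm removed in this phase has gap greater than $c_s/2$. In particular, optimal super arms stay active.*
2. *On $\mathcal G$, a maximizer of $\hat r_s$ over $\mathcal A$ has gap at most $2w_s$.*
3. *On $\mathcal G$, every active $S$ with $\Delta_S\ge(1+\eta)c_s$ is removed.*

*Proof.* On $\mathcal G^+$, the removal inequality implies $\Delta_S>c_s-4w_s>c_s/2$. Part 2 follows by comparison with an active optimal super arm.

In part 3 we have $d_s\ge\Delta_S-2w_s\ge c_s$, so an audit occurs. Part 2 gives $S\ne\hat S$ and
$$\hat r_s(S)+c_s\le r_*-\eta c_s+w_s<r_*-3w_s-\eta^2c_s\le\hat r_{Ms}(\hat S)-c_{Ms}.\qquad∎$$

**Lemma A.4** *There is $\gamma=\gamma(\mathcal S)\ge1$ with the following property. For all $\mu$ and $x\ge0$, some $\tilde\mu\in\mathbb R^K$ with $\|\tilde\mu-\mu\|_\infty\le\gamma x$ gives all members of $\mathcal S_\mu(x)$ the same value.*

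*Proof.* For $\mathcal A\subseteq\mathcal S$, let $V$ be the subspace of vectors under which all members of $\mathcal A$ tie. The seminorms $\operatorname{dist}_\infty(\mu,V)$ and $\max_{\mathcal A}r_\mu-\min_{\mathcal A}r_\mu$ both have kernel $V$, so they are equivalent. Take the largest constant over the finitely many $\mathcal A$. ∎

## B Proof of Regret (Theorem 5.1)

Fix a suboptimal $S$, and let $x$ be the largest level of a phase that starts with $S$ active.

**Outside $\mathcal G$.** On $\mathcal E$, optimal super arms are never removed, and a leader has gap at most $2c_s$. If $S$ is active and $\Delta_S\ge7c_s$, then an audit occurs and
$$\hat r_s(S)+c_s\le r_*-5c_s<r_*-4c_s\le\hat r_{Ms}(\hat S)-c_{Ms}.$$
So $S$ survives only levels below $49b/\Delta_S^2$, and $x\le49b\ell/\Delta_S^2$.

Steps 2, 3 and 5 play $S$ at most $x$, $M(2+1/\eta)x$ and $\ell^{1/8}x$ times respectively. The last bound holds because step 5 can choose $S$ only if $x=\bar s$. Thus $N_S\le\ell^3/\Delta_S^2$ on $\mathcal E$. Since $\Delta_S\le m$, Lemma A.2 gives
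$$\mathbb E[N_S\mathbb I(\mathcal G^c)]\le\ell^{-7}/\Delta_S^2+1=O(1)/\Delta_S^2 .$$

**Steps 3 and 5 on $\mathcal G$.** By Lemma A.3(2), these steps choose $S$ only at levels $s\le4m^2z/\Delta_S^2$. They therefore play it at most
$$\big(M(2+1/\eta)+\ell^{1/8}\big)\,4m^2z/\Delta_S^2=o(\ell)/\Delta_S^2$$
times.

**Step 2 on $\mathcal G$.** Suppose $S$ survives level $s$. Then $s<(1+\eta)^2b/\Delta_S^2$ by Lemma A.3(3), and $d_s(\mathcal A)+2w_s\ge\Delta_S$. By step 4,
$$x\le b'/\Delta_S^2,\qquad\text{where } b'=(1+\eta)^3b+m^2=(\tfrac12+o(1))m\ell.\tag{3}$$
In MAB, step 2 plays the arm exactly $x$ times in total. This proves the first claim.

In CMAB, each member of a minimum cover contains a base arm that lies in no other member. Charge its plays in that phase to such an arm, and label them $u=s^-+1,\dots,s$. A base arm $i$ receives each label at most once. By (3), the play with label $u$ loses at most $\sqrt{b'/u}$, and it loses nothing if $u>b'/(\Delta^i_{\min})^2$. So the total charge to $i$ is at most $2b'/\Delta^i_{\min}$. All other contributions sum to $o(\ell)/\Delta_{\min}$. ∎

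## C Proof of Zero Marginal Regret (Theorem 5.2)

Here $m=1$. Let $\rho=\ell^{1/4}/\sqrt n$, so that $4w_{\bar s}<\rho<c_{\bar s}/2$. Call the arms in $I=\{i:\Delta_i\le\rho\}$ *near*, and the others *far*. We show that PACE pulls every far arm less often than $\mathrm{UCB}_a$, and that it divides its pulls among the near arms more favourably.

### C.1 Far arms

**Lemma C.1** *On $\mathcal G^+$, however ties are broken, the counts of $\mathrm{UCB}_a$ satisfy*
$$N_i\ge\frac{(1-o(1))\,a\ell}{(\Delta_i+\sqrt{aK\ell/n})^2}\ \text{ for all } i,\qquad |N_i-N_{i'}|=O(n\ell^{-1/4})\ \text{ for } i,i'\in I .$$

*Proof.* Let $j$ be a most pulled arm, so $N_j\ge n/K$. Let its last pull occur in round $t+1$. Then $T_j(t)=N_j-1$, $T_i(t)\le N_i$ and $\ln t=\ell-O(1)$. Comparing the two indices in that round gives
$$\mu_i+\frac{\sqrt{a\ln t}-2\sqrt z}{\sqrt{N_i}}\le\mu_j+\frac{\sqrt{a\ell}+2\sqrt z}{\sqrt{N_j-1}} .$$
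Hence, for some $\delta=O(\sqrt{z/\ell})$,
$$(1-\delta)\sqrt{a\ell/N_i}\le\Delta_i+(1+\delta)\sqrt{a\ell/N_j}.$$
The first claim follows from $N_j\ge n/K$. For $i\in I$, multiplying by $\sqrt{N_j/(a\ell)}$ gives $1\le\sqrt{N_j/N_i}\le1+O(\ell^{-1/4})$. This proves the second claim. ∎

Let $x_i=\mathbb E^{\mathrm{UCB}_a}N_i-\mathbb E^{PACE}N_i$. We claim that
$$x_i>0\quad\text{for every far arm } i.\tag{4}$$

If $\Delta_i\ge\ell^{11/20}/\sqrt n$, Lemmas C.1 and A.2 give $\mathbb E^{\mathrm{UCB}_a}N_i\ge(a-o(1))\ell/\Delta_i^2$. This exceeds the bound of Theorem 5.1 because $a>1/2$.

If $\rho<\Delta_i<\ell^{11/20}/\sqrt n$, they give $\mathbb E^{\mathrm{UCB}_a}N_i\ge(a-o(1))n\ell^{-1/10}$. On $\mathcal G$, step 5 does not choose $i$. So (2) gives $\mathbb E^{PACE}N_i\le n\ell^{-1/9}+n\ell^{-10}$, which is smaller.

This proves (4) for arbitrary rewards in $[0,1]$.

### C.2 Near arms

Now let the rewards be Bernoulli. Put $k=|I|$, $p=\max_i\mu_i$ and $D=\max_{i\in I}\Delta_i$, and suppose $D>0$. Define
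$$\sigma=\max\{1,\sqrt{\bar s\,p(1-p)}\},\qquad\theta=\min\{1,\ \bar sD/\sigma\}.$$
We will show that PACE gains order $n\theta$ pulls while all errors are $o(n\theta)$. The errors must scale with $\theta$, because $\theta$ can be arbitrarily small.

**Lemma C.2** *Let $i,j\in I$ with $\mu_i\ge\mu_j$, and let $\bar s\le h\le n$. Let $Y$ be a function of the first $h$ columns of the table, with $|Y|\le2n$, that changes sign when rows $i$ and $j$ are exchanged. Suppose that $|Y|\le y$ on the event $\mathcal G^+$ of every instance obtained by replacing $\mu_j$ with some $u\in[\mu_j,\mu_i]$. Then, with $y'=y+2n\ell^{-5}$,*
$$|\mathbb EY|\le2y'\,\theta\,h/\bar s .$$

*Proof.* Let $\varphi(u)$ be the expectation of $Y$ when arm $j$ has mean $u$. Antisymmetry gives $\varphi(\mu_i)=0$. Lemma A.2 gives $(\mathbb E_uY^2)^{1/2}\le y'$, which settles the case $\theta\ge1/2$. So assume $\theta=\bar sD/\sigma<1/2$. It suffices to prove $|\varphi'(u)|\le2y'h/\sigma$ and integrate over $[\mu_j,\mu_i]$, an interval of length at most $D$.

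If $\sigma=1$, differentiate the product measure:
$$\varphi'(u)=\sum_{s\le h}\mathbb E_u\big[Y|_{X_{j,s}=1}-Y|_{X_{j,s}=0}\big].$$
On $\mathcal G$, both modified tables lie in $\mathcal G^+$. Each term is therefore at most $2y+4n\ell^{-10}\le2y'$ in absolute value.

If $\sigma>1$, then $\bar s\,u(1-u)\ge\sigma^2-\bar sD\ge\sigma^2/2$. The score identity and Cauchy–Schwarz give
$$|\varphi'(u)|=\Big|\mathbb E_u\Big[Y\sum_{s\le h}\frac{X_{j,s}-u}{u(1-u)}\Big]\Big|\le y'\sqrt{\frac h{u(1-u)}}\le\frac{y'\sqrt{2h\bar s}}\sigma\le\frac{2y'h}\sigma.\qquad∎$$

Let $J$ maximize $\hat\mu_{i,\bar s}$ over $i\in I$, with uniform tie-breaking, and let $\pi_i=P(J=i)$.

**Lemma C.3** *For $i,j\in I$ with $\mu_i\ge\mu_j$, we have $\pi_i\ge\pi_j$. If $\mu_i=p$ and $\mu_j=p-D$, then $\pi_i-\pi_j\ge\theta/(20k(k+1))$.*

*Proof.* By continuity we may assume $p<1$. Realize $J$ as the maximizer of $V_i=\bar s\hat\mu_{i,\bar s}+U_i$, where the $U_i$ are independent and uniform on $(0,1)$. By monotone coupling, $\pi_i$ is nondecreasing in $\mu_i$ and nonincreasing in the other means. Exchanging $\mu_i$ and $\mu_j$ proves the first claim.

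For the second claim, the first gives $\pi_j\le1/k$. Raising every mean in $I\setminus\{j\}$ to $p$ can only lower $\pi_i$. Let $F$ and $G$ be the distribution functions of $V_i$ and $V_j$. After this change, $j$ wins with probability $v=\int F^{k-1}dG$, and the other arms share the remaining probability equally. Integration by parts gives
$$\pi_i-\pi_j\ge\frac{1-v}{k-1}-\frac1k=\frac{1/k-v}{k-1}=\int_0^1\psi(t)\,t^{k-2}dt,\qquad\psi(t)=G(F^{-1}(t))-t .$$
The likelihood ratio $dG/dF$ is nonincreasing, so $\psi$ is concave. It vanishes at 0 and 1, hence $\psi(t)\ge t(1-t)\max\psi$. The integral is thus at least $\max\psi/(k(k+1))$.

It remains to show $\max\psi\ge\theta/20$. Let $g(x)$ be $\frac12+\frac{x-\bar sp}{10\sigma}$ clipped to $[0,1]$, and let $\Gamma(u)=\mathbb Eg(\mathrm{Bin}(\bar s,u))$. Since $g$ is nondecreasing with values in $[0,1]$,
$$\max\psi=\sup(G-F)\ge\Gamma(p)-\Gamma(p-D).$$
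Moreover, $\Gamma'(u)=\bar s\,\mathbb E[g(Z+1)-g(Z)]\ge0$, where $Z\sim\mathrm{Bin}(\bar s-1,u)$.

Suppose $0\le p-u\le\sigma/\bar s$. Then $|\mathbb EZ-\bar sp|\le2\sigma$ and $\operatorname{Var}Z\le2\sigma^2$. By Chebyshev's inequality, $|Z-\bar sp|\le4\sigma$ with probability at least $1/2$. On that event $g(Z+1)-g(Z)=1/(10\sigma)$, so $\Gamma'(u)\ge\bar s/(20\sigma)$. Integrating over an interval of length $\min\{D,\sigma/\bar s\}$ gives $\theta/20$. ∎

We now apply Lemma C.2 to both algorithms. Fix $i,j\in I$ with $\mu_i\ge\mu_j$. Moving $\mu_j$ within $[\mu_j,\mu_i]$ changes neither $p$ nor $I$.

**For $\mathrm{UCB}_a$,** take $Y=\mathbb E[N_i-N_j\mid\text{table}]$. It is antisymmetric because ties are broken uniformly. Lemma C.1 allows $y=O(n\ell^{-1/4})$ with $h=n$. Hence
$$\mathbb E^{\mathrm{UCB}_a}[N_i-N_j]=O(n\theta\ell^{-1/8}).$$

**For PACE,** take
$$Y=\mathbb E[N_i-N_j\mid\text{table}]-n\big(P(J=i\mid\text{table})-P(J=j\mid\text{table})\big).$$
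This is also antisymmetric, since the order of play within a phase does not affect the counts. It depends only on the first $h=M\bar s$ columns.

On $\mathcal G^+$, no near arm is removed, by Lemma A.3(1) and $\rho<c_{\bar s}/2$. No far arm attains the maximum in step 5, because $\rho>4w_{\bar s}$. So step 5 has the conditional law of $J$, and (2) allows $y=2n\ell^{-1/9}$. Hence
$$\mathbb E^{PACE}[N_i-N_j]=n(\pi_i-\pi_j)+O(n\theta M\ell^{-1/9}).$$

Subtracting the two estimates gives
$$x_j-x_i=n(\pi_i-\pi_j)+o(n\theta).\tag{5}$$

### C.3 Completing the proof

Let $\bar\Delta\le\rho$ be the average gap in $I$. Since $\sum_ix_i=0$,
$$Reg^{\mathrm{UCB}_a}-Reg^{PACE}=\sum_i(\Delta_i-\bar\Delta)x_i=\sum_{i\notin I}(\Delta_i-\bar\Delta)x_i+\frac1k\sum_{\{i,j\}\subseteq I}(\Delta_j-\Delta_i)(x_j-x_i).$$
Every far term is positive by (4).

If $D=0$, the sum over pairs vanishes. This case does not use the Bernoulli assumption, so it also proves the last sentence of the theorem.

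If $D>0$, then (5) and Lemma C.3 show that the sum over pairs is at least
$$nD\theta\Big(\frac1{20k(k+1)}-o(1)\Big)>0 .$$
Unless all means are equal, either a far arm exists or $D>0$. The inequality is then strict. ∎

## D Proof of Switching Cost

### D.1 Proof of Theorem 5.3

A phase makes at most $K+1$ switches, and there are $O(\ell/\eta)$ phases. So $\mathcal G^c$ contributes $o(1)$, and we work on $\mathcal G$.

Let phase $j$ have level $s_j$ and start with active set $\mathcal A_j$, whose largest gap is $D_j$. Set aside the last two phases. Call any other phase *fast* if $D_j\le w_{s_j}$, and *slow* otherwise.

In a fast phase, $d_{s_j}\le3w_{s_j}<c_{s_j}$. Hence there is no audit, $\mathcal A_{j+1}=\mathcal A_j$, and $s_{j+1}\ge b/(5w_{s_j})^2=Ls_j$.

**There are $O(1)$ slow phases.** Let phase $j$ be slow. Suppose that phases $j,\dots,j+5$ start with the same active set and have levels below $\bar s$. In these phases $d_s+2w_s\le D_j+4w_s$.

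First, $s_{j+1}\ge b/(25D_j^2)$, which gives $w_{s_{j+1}}\le D_j/\sqrt L$. It follows that
$$s_{j+2}\ge\frac b{(1+4/\sqrt L)^2D_j^2}\ge\frac b{(1+\eta)D_j^2},\qquad s_{j+5}\ge\frac{(1+\eta)^2b}{D_j^2}.$$
By Lemma A.3(3), phase $j+5$ removes a super arm. So each of the at most $|\mathcal S|$ active sets has at most six slow phases.

A fast phase that follows a fast phase starts with the super arm already in use, and makes $\operatorname{cov}(\mathcal A_j)-1$ switches. Only $O(1)$ phases are not of this kind. The total number of switches is therefore at most
$$\sum_{j\text{ fast}}(\operatorname{cov}(\mathcal A_j)-1)+O(1).\tag{6}$$

**Comparison with $H_n$.** Let phase $j$ be fast. Active super arms have gap at most $w_{s_j}$. By Lemma A.3(1), previously removed ones have gap greater than $c_{s_j}/2>\sqrt L\,w_{s_j}$. Hence
$$\mathcal S_\mu(t^{-1/2})=\mathcal A_j\qquad\text{for }\ \frac{s_j}{m^2zL}<t\le\frac{s_j}{m^2z}.$$
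These intervals are disjoint because $s_{j+1}\ge Ls_j$, and each has measure $\ln L$ under $dt/t$. From the third fast phase onward, $s_j\ge L^2\ge m^2zL$, so the interval lies in $[1,n]$.

Thus (6) is at most $H_n(\mu)/\ln L+O(1)$. Finally, $\ln L=(1-o(1))\ln\ell$. ∎

### D.2 Proof of Theorem 5.4

Let $\Lambda=\lceil\ell\ln\ell\rceil$. For $j\ge1$ with $\Lambda^{j+1}\le n$, put $t=\Lambda^j$ and $\epsilon=t^{-1/2}$. *Window $j$* consists of rounds $t+1,\dots,\Lambda t$. Call it *clean* if no gap of $\mu$ lies in $(\Lambda^{-2}\epsilon,\Lambda^2\epsilon]$. Each gap spoils at most nine windows.

In a clean window, $\mathcal S_\mu(\tau^{-1/2})$ equals a single set $\mathcal F_j$ for all $\tau\in[t,\Lambda t]$. Therefore
$$H_n(\mu)\le\ln\Lambda\cdot\Big(\sum_{j\text{ clean}}(\operatorname{cov}(\mathcal F_j)-1)+O(1)\Big).\tag{7}$$

Fix a clean window with $\mathcal F=\mathcal F_j$ and $|\mathcal F|\ge2$. We show that, with probability $1-o(1)$, the members of $\mathcal F$ played in the window cover $\bigcup\mathcal F$.

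**Step 1: pass to exact ties.** Apply Lemma A.4 with $x=\Lambda^{-2}\epsilon$. Under the resulting $\tilde\mu$, the optimal set is $\mathcal F$, and all other gaps exceed $\Lambda^2\epsilon-2m\gamma x\ge\Lambda^2\epsilon/2$. All means used below lie in $[q/2,1-q/2]$.

The Kullback–Leibler divergence between the laws of the first $\Lambda t$ rounds under $\mu$ and $\tilde\mu$ is $O(\Lambda tx^2)=O(\Lambda^{-3})$. By Pinsker's inequality, it suffices to prove the claim under $\tilde\mu$.

**Step 2: few plays fall outside $\mathcal F$.** By the regret hypothesis at $\tilde\mu$, their expected number is at most $B\ell/(\Lambda^2\epsilon/2)^2=o(t)$. With probability $1-o(1)$, there are at most $t$ of them.

**Step 3: every contested base arm is played often.** Call $i$ *contested* if it belongs to some but not all members of $\mathcal F$. For such an $i$, let $E=\{T_i(\Lambda t)\le2t\}$, and obtain $\mu'$ from $\tilde\mu$ by adding $\epsilon$ to coordinate $i$.

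Under $\mu'$, the least positive gap is $\epsilon$, and every super arm omitting $i$ has gap at least $\epsilon$. The hypothesis gives $P_{\mu'}(E)\,\epsilon(\Lambda-2)t\le B\ell/\epsilon$. Hence $P_{\mu'}(E)\le B\ell/(\Lambda-2)=o(1)$.

The event $E$ is determined by the first $2t$ entries of row $i$, the other rows, and the algorithm's randomness. Applying Cauchy–Schwarz to the likelihood ratio of those $2t$ entries, and using $t\epsilon^2=1$, we get
$$P_{\tilde\mu}(E)^2\le P_{\mu'}(E)\Big(1+\frac{\epsilon^2}{\mu_i'(1-\mu_i')}\Big)^{2t}=o(1).$$

**Step 4: count switches.** With probability $1-o(1)$, every contested arm is played more than $t$ times inside the window. By Step 2, at least one of these plays uses a member of $\mathcal F$. A contested arm exists, and every other arm of $\bigcup\mathcal F$ lies in all members of $\mathcal F$. This proves the claim.

The window thus contains at least $(1-o(1))(\operatorname{cov}(\mathcal F)-1)$ switches in expectation. Sum over clean windows, and use (7) together with $\ln\Lambda\sim\ln\ell$. ∎

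## E Proof of Marginal Loss

### E.1 Proof of Lemma 5.5

If no gap lies in $(x,2m\gamma x]$, then $\mathcal S_\mu(x)$ is exactly the optimal set of the vector $\tilde\mu$ from Lemma A.4. So $\mathcal S_\mu(t^{-1/2})$ is a face except on a set of $dt/t$-measure at most $2|\mathcal S|\ln(2m\gamma)$. This gives the upper bound.

Conversely, let $\nu$ define a face $\mathcal F$ with $\operatorname{cov}(\mathcal F)=\kappa$. Put $\mu_i=\frac12+\beta\nu_i$ for a small $\beta>0$. All super arms have size $m$, so $\mathcal S_\mu(x)=\mathcal F$ for all small $x$. Hence $H_n(\mu)=(\kappa-1)\ell+O(1)$. ∎

### E.2 Proof of Theorem 5.6

**Upper bounds.** The marginal regret of PACE is nonpositive. In MAB this is Theorem 5.2, and in CMAB it follows from Theorem 5.1 and (1). Theorem 5.3 and Lemma 5.5 then give
$$R^{PACE}\le R^{PACE}_+\le(1+o(1))\lambda(\kappa-1)\ell/\ln\ell ,$$
where $\kappa=K$ in MAB.

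It remains to bound the signed CMAB loss. If some gap is positive, then Theorem 5.1, (1) and $\Delta_{\min}\le m$ bound the marginal regret by $-4\ell$. So $R^{PACE}<0$ for large $n$. If all gaps vanish, then $H_n(\mu)=(\operatorname{cov}(\mathcal S)-1)\ell$, and Theorem 5.3 applies.

**Lower bounds.** If $\sup_\mu R^A>\ell$, there is nothing to prove. Otherwise, on every Bernoulli instance with a positive gap,
$$Reg^A\le Reg^{opt}+\ell+\lambda K=O(\ell/\Delta_{\min}).$$
So Theorem 5.4 applies, with $B$ independent of $A$.

At $\mu=(\frac12,\dots,\frac12)$, both regrets vanish. Hence $R^A\ge(1-o(1))\lambda(\operatorname{cov}(\mathcal S)-1)\ell/\ln\ell$, where $\operatorname{cov}(\mathcal S)=K$ in MAB. At the instance of Lemma 5.5,
$$R^A_+\ge\lambda(C^A-K)\ge(1-o(1))\lambda(\kappa-1)\ell/\ln\ell.\qquad∎$$

## F Proof of Proposition 6.1

Let $Q$ be a largest cocircuit, and let $c=|Q|$. The bases with the most elements in the hyperplane complementary to $Q$ form a face. Each of them contains exactly one element of $Q$, and every element of $Q$ occurs in one of them. Hence $\kappa\ge c$.

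For the converse we use two standard facts (see [17] for background). By the greedy algorithm, every face is the set of bases of a matroid $\mathcal M'$ that is a direct sum of minors of the original matroid. Also, every cocircuit of a minor is contained in a cocircuit of the original. So every restriction of $\mathcal M'$ has cocircuits of size at most $c$.

Deleting a cocircuit lowers the rank by one. By induction, every set $X$ of non-loops of $\mathcal M'$ satisfies $|X|\le c\operatorname{rank}_{\mathcal M'}(X)$. Edmonds' theorem [8] states that this condition is equivalent to the non-loops being a union of $c$ independent sets. Extending those sets to bases gives a cover of the face with at most $c$ members. ∎
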